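# Barrier crossing by reweighted quadratic minimization over sphere constraints, and an eigenvector method for sparse CCA and SVD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AMQ method of Beck and Sharon minimizes a quadratic function with smoothed $\ell_1$ penalties over a product of two spheres. Each of its steps solves a nonconvex quadratic subproblem globally. We ask whether these global solves allow the method to leave a valley of the objective. Below an explicit threshold level, we determine the exact worst-case height of a barrier that a step can cross, and the exact worst-case decrease that the subproblem can find at a local minimizer. Both vanish for sparse canonical correlation analysis (CCA) and sparse singular value decomposition (SVD), although just above the threshold barriers of any height can be crossed. For these two models we also show that, below the threshold, one eigenvector gives an objective value no larger than the optimal value of the subproblem. The semidefinite program in AMQ can therefore be dropped with no loss in its convergence guarantee.

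**Keywords:** sparse CCA; sparse SVD; sphere constraints; iteratively reweighted least squares; semidefinite lifting; local minimizers

**Mathematics Subject Classification:** 90C26, 90C22, 90C30

## 1. Introduction

This paper concerns the problem

$$\min_{\mathbf x=(\mathbf x_1,\mathbf x_2)\in\mathcal M}\ F(\mathbf x)\equiv\mathbf x^T\mathbf S\mathbf x+\sum_{j=1}^2\tau_j\sum_{i=1}^{m_j}\sqrt{(\mathbf h_{j,i}^T\mathbf x_j)^2+\eta^2},\qquad \mathbf S=\begin{pmatrix}\mathbf A_1&-\frac12\mathbf X\\-\frac12\mathbf X^T&\mathbf A_2\end{pmatrix}.\tag{1.1}$$

Here $\mathcal M$ is the product of the unit spheres of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, with $d_1,d_2\ge2$. The matrices $\mathbf A_j$ are symmetric, $\mathbf h_{j,i}^T$ is the $i$th row of $\mathbf H_j\in\mathbb R^{m_j\times d_j}$, $\tau_j\ge0$, and $\eta>0$ is a smoothing parameter.

Beck and Sharon [1] treat (1.1) by iterative reweighting [2]. Given $\mathbf x\in\mathcal M$, put $z_{j,i}=\sqrt{(\mathbf h_{j,i}^T\mathbf x_j)^2+\eta^2}$ and

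$$u_{\mathbf x}(\mathbf y)=\mathbf y^T\mathbf S\mathbf y+\sum_{j=1}^2\frac{\tau_j}2\sum_{i=1}^{m_j}\left(\frac{(\mathbf h_{j,i}^T\mathbf y_j)^2+\eta^2}{z_{j,i}}+z_{j,i}\right).\tag{1.2}$$

Then $u_{\mathbf x}\ge F$ and $u_{\mathbf x}(\mathbf x)=F(\mathbf x)$. Their AMQ method moves from $\mathbf x$ to a global minimizer $\mathbf x^+$ of $u_{\mathbf x}$ over $\mathcal M$, computed through a tight semidefinite relaxation [3]. We call any such $\mathbf x^+$ a *successor* of $\mathbf x$, and

$$G(\mathbf x)=F(\mathbf x)-\min_{\mathbf y\in\mathcal M}u_{\mathbf x}(\mathbf y)\ge0$$

the *gain* at $\mathbf x$. A *fixed point* is a point with zero gain.

The analysis in [1] uses only that $\mathbf x^+$ is as good as one gradient step. A global solve could do much more: it might jump out of a local minimizer, or over a barrier that confines every continuous descent path. In the experiments of [1], AMQ does reach the best value more often than Riemannian gradient descent in most settings. We ask how much of this power the method has.

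The answer depends on two numbers, the *spread* and the *threshold*:

$$\omega=\max_{j=1,2}\{\lambda_{\max}(\mathbf A_j)-\lambda_{\min}(\mathbf A_j)\},\qquad \theta=\sum_{j=1}^2\big(\lambda_{\min}(\mathbf A_j)+\sigma_j\big),\tag{1.3}$$

where

$$\sigma_j=\tau_j\rho_j(1+m_j\eta^2),\qquad \rho_j=\begin{cases}(1+\eta^2)^{-1/2},&\text{if }\mathbf H_j^T\mathbf H_j=\mathbf I,\\0,&\text{otherwise.}\end{cases}$$

### 1.1. Model examples

#### 1.1.1. Sparse canonical correlation analysis

After whitening, the sparse CCA model of [4] has $\mathbf A_j=\mathbf 0$. The matrix $\mathbf X$ is the whitened cross-covariance, and $\mathbf H_j$ is the inverse square root of the $j$th covariance matrix [1]. Thus $\omega=0$ and $\theta\ge0$. Every pair of vectors whose correlation exceeds its smoothed penalty lies below the threshold.

#### 1.1.2. Regularized singular value decomposition

Sparse SVD [1, 5] has $\mathbf A_j=\mathbf 0$ and $\mathbf H_j=\mathbf I$, so $\omega=0$ and $\theta\ge\tau_1+\tau_2$. Suppose that some entry satisfies $|X_{il}|>\eta(\tau_1d_1+\tau_2d_2)$. Then the trivial starting point $(\mathbf e_i,\operatorname{sign}(X_{il})\mathbf e_l)$ is already below the threshold.

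The sparse-smooth model of [1], which follows [6], adds roughness penalties $\mathbf A_j=\lambda_j\boldsymbol\Omega_j$. It has $\omega>0$ in general.

### 1.2. Earlier work and contribution

With a single quadratic constraint, the reweighted subproblem is an eigenvalue problem, as in the method of Song, Babu and Palomar [7], and it has no local nonglobal minimizers. With two constraints such minimizers do occur. See Martínez [8] and Song, Liu and Xia [9], and see Hanafi and ten Berge [10] for a global optimality test on two spheres.

The closest result on barriers that we know is the capture theorem of Jacobson and Fessler [11]. It confines a majorization method to a valley when the majorants have connected sublevel sets. This hypothesis fails for (1.2), even for sparse SVD below the threshold (Example 5.1).

Boumal, Voroninski and Bandeira [12, Section 5.3] show that the two-sphere quadratic problem loses its spurious second-order stationary points when $\mathbf x$ is replaced by a matrix with at least two columns. Levin, Kileel and Boumal [13] study such parametrizations for nonlinear costs. Problem (1.1) has one column, and these results do not compare it with its full semidefinite lift.

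Our contribution is a sharp answer for all instances of (1.1). For a level $c<\theta$, write $\gamma=\theta-c$ and define

$$\Delta(c)=\omega+\gamma-\sqrt{\gamma^2+2\gamma\omega},\qquad \Gamma(c)=\max_{0\le s\le2\omega}\left\{\sqrt{(\gamma+s)^2+4s(2\omega-s)}-(\gamma+s)\right\}.\tag{1.4}$$

We prove the following for a point $\mathbf x$ with $F(\mathbf x)=c<\theta$.

- A step from $\mathbf x$ crosses a barrier of height at most $\Delta(c)$. The same holds for any path in the semidefinite lift that stays at or below level $c$.
- If $\mathbf x$ is a local minimizer, then $G(\mathbf x)\le\Gamma(c)$.
- One eigenvector of an explicit matrix gives a feasible point of value at most $\min_{\mathcal M}u_{\mathbf x}+\Delta(c)$.

The first two bounds are best possible for every $\omega$ and $\gamma$. For sparse CCA and sparse SVD, $\Delta=\Gamma=0$.

All three statements come from one inequality, obtained by multiplying each penalty by the norm of the other block. Penalties made scale invariant in this way appear in the two-way smoothed SVD of Huang, Shen and Buja [14], and the quadratic bound we apply to them is the usual one of reweighting. The new point is that the resulting quadratic form agrees with $u_{\mathbf x}$ on $\mathcal M$, up to a constant, and still controls $F$ when the two blocks have different lengths.

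Section 2 proves this inequality. Section 3 bounds the barrier and the gain, and Section 4 presents the eigenvector method. Section 5 shows that the bounds and the threshold are tight.

### 1.3. Notation

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^T\mathbf B)$. The blocks of $\mathbf y\in\mathbb R^{d_1+d_2}$ are $\mathbf y_1$ and $\mathbf y_2$. When both are nonzero, we write

$$\Pi(\mathbf y)=(\mathbf y_1/\|\mathbf y_1\|,\ \mathbf y_2/\|\mathbf y_2\|)\in\mathcal M.$$

The Riemannian gradient and Hessian [15] are $\nabla_{\mathcal M}F$ and $\nabla^2_{\mathcal M}F$.

Since $F$ and $u_{\mathbf x}$ are even, $\mathbf y$ and $-\mathbf y$ represent the same solution. We define $B(\mathbf x,\mathbf y)$ as the infimum, over continuous paths in $\mathcal M$ from $\mathbf x$ to $\mathbf y$ or $-\mathbf y$, of the maximum of $F$ along the path. The *height of the barrier* crossed by a step is $B(\mathbf x,\mathbf x^+)-F(\mathbf x)$.

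## 2. The lifted model and a balanced majorant

Let $\mathcal D$ be the set of positive semidefinite matrices $\mathbf Y$ of order $d_1+d_2$ whose diagonal blocks satisfy $\operatorname{tr}\mathbf Y_{11}=\operatorname{tr}\mathbf Y_{22}=1$. For $\mathbf Y\in\mathcal D$, set

$$z_{j,i}=\sqrt{\mathbf h_{j,i}^T\mathbf Y_{jj}\mathbf h_{j,i}+\eta^2},\qquad \Phi(\mathbf Y)=\langle\mathbf S,\mathbf Y\rangle+\sum_{j=1}^2\tau_j\sum_{i=1}^{m_j}z_{j,i}.$$

The function $\Phi$ is concave, and $\Phi(\mathbf x\mathbf x^T)=F(\mathbf x)$. Let $u_{\mathbf Y}$ be the function (1.2) with these weights, so that $u_{\mathbf x\mathbf x^T}=u_{\mathbf x}$. Define

$$\mathbf P_j=\frac{\tau_j}2\sum_{i=1}^{m_j}\Big(\frac1{z_{j,i}}-\rho_j\Big)\big(\mathbf h_{j,i}\mathbf h_{j,i}^T+\eta^2\mathbf I\big),\qquad \kappa_j=\frac{\tau_j}2\sum_{i=1}^{m_j}\Big(\frac1{z_{j,i}}-\rho_j\Big)z_{j,i}^2.\tag{2.1}$$

The first lemma places the usual majorant of each penalty in a one-parameter family.

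**Lemma 2.1.** *Let $\mathbf Y\in\mathcal D$ and $j\in\{1,2\}$. Let $\mathbf a\in\mathbb R^{d_j}$ be a unit vector, and put $\zeta_i=\sqrt{(\mathbf h_{j,i}^T\mathbf a)^2+\eta^2}$. Then:*

*(a) $\mathbf P_j\succeq\mathbf 0$, $\ \langle\mathbf P_j,\mathbf Y_{jj}\rangle=\kappa_j\ge0$, and $2\kappa_j+\sigma_j=\tau_j\sum_iz_{j,i}$.*

*(b) $\mathbf a^T\mathbf P_j\mathbf a+\kappa_j+\sigma_j=\frac{\tau_j}2\sum_i(\zeta_i^2/z_{j,i}+z_{j,i})$.*

*(c) For every $r>0$, $\ \tau_j\sum_i\zeta_i-\sigma_j\le r\,\mathbf a^T\mathbf P_j\mathbf a+\kappa_j/r$.*

*Proof.* We drop the index $j$ and set $w_i=1/z_i-\rho$. We claim that

$$w_i\ge0,\qquad \tau\rho\sum_iz_i^2=\tau\rho\sum_i\zeta_i^2=\sigma.\tag{2.2}$$

This is clear if $\rho=0$. Otherwise $\mathbf H^T\mathbf H=\mathbf I$, so both sums equal $1+m\eta^2$. In that case $\mathbf H\mathbf H^T$ is an orthogonal projection, so $\|\mathbf h_i\|\le1$ and $z_i^2\le1+\eta^2$. This proves (2.2).

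Parts (a) and (b) follow by substituting (2.2) into (2.1). For (c), the arithmetic-geometric mean inequality gives

$$\sum_i\zeta_i=\sum_iw_iz_i\zeta_i+\rho\sum_iz_i\zeta_i\le\frac12\sum_iw_i\Big(r\zeta_i^2+\frac{z_i^2}r\Big)+\frac\rho2\sum_i(z_i^2+\zeta_i^2).$$

It remains to multiply by $\tau$ and use (2.2). □

Put $\hat{\mathbf A}_j=\mathbf A_j-\lambda_{\min}(\mathbf A_j)\mathbf I$, so that $\mathbf 0\preceq\hat{\mathbf A}_j\preceq\omega\mathbf I$. Given a level $c$ and real numbers $\gamma_1,\gamma_2$ with $\gamma_1+\gamma_2=\theta-c$, define

$$\mathbf K=\begin{pmatrix}\hat{\mathbf A}_1+\mathbf P_1+(\kappa_2+\gamma_1)\mathbf I&-\frac12\mathbf X\\-\frac12\mathbf X^T&\hat{\mathbf A}_2+\mathbf P_2+(\kappa_1+\gamma_2)\mathbf I\end{pmatrix}.\tag{2.3}$$

Each constant $\kappa_j$ is attached to the *opposite* block. This makes no difference on $\mathcal M$, but it is essential away from $\mathcal M$. We write $\mathbf K(\mathbf Y,c)$ for the choice $\gamma_1=\gamma_2$.

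**Lemma 2.2** (balanced majorization)**.** *Let $\mathbf Y\in\mathcal D$, and let $\mathbf K$ be given by (2.3).*

*(a) $\langle\mathbf K,\mathbf Y\rangle=\Phi(\mathbf Y)-c$, and $\mathbf y^T\mathbf K\mathbf y=u_{\mathbf Y}(\mathbf y)-c$ for all $\mathbf y\in\mathcal M$.*

*(b) Let $\mathbf y$ have nonzero blocks, and set $n_j=\|\mathbf y_j\|$ and $q_j=\gamma_j+\mathbf y_j^T\hat{\mathbf A}_j\mathbf y_j/n_j^2$. Then*

$$n_1n_2\big(F(\Pi(\mathbf y))-c\big)\le\mathbf y^T\mathbf K\mathbf y-(n_1-n_2)(n_1q_1-n_2q_2).\tag{2.4}$$

*(c) Let $c<\theta$ and $\mathbf K=\mathbf K(\mathbf Y,c)$. If $\mathbf y\ne\mathbf 0$ and $\mathbf y^T\mathbf K\mathbf y\le0$, then both blocks of $\mathbf y$ are nonzero and*

$$F(\Pi(\mathbf y))\le c+\Delta(c)+2\,\frac{\mathbf y^T\mathbf K\mathbf y}{\|\mathbf y\|^2}.\tag{2.5}$$

*Proof.* Part (a) follows from Lemma 2.1(a),(b) and the definition of $\theta$.

For (b), let $N_j$ be the $j$th penalty in (1.1), including the factor $\tau_j$, evaluated at $\mathbf y_j/n_j$. Then

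$$n_1n_2\big(F(\Pi(\mathbf y))-c\big)=n_1n_2(q_1+q_2)-\mathbf y_1^T\mathbf X\mathbf y_2+n_1n_2\sum_{j=1}^2(N_j-\sigma_j).$$

Apply Lemma 2.1(c) with $r=n_1/n_2$ for $j=1$ and with $r=n_2/n_1$ for $j=2$. This yields

$$n_1n_2(N_1-\sigma_1)\le\mathbf y_1^T\mathbf P_1\mathbf y_1+\kappa_1n_2^2,\qquad n_1n_2(N_2-\sigma_2)\le\mathbf y_2^T\mathbf P_2\mathbf y_2+\kappa_2n_1^2.$$

Consequently,

$$n_1n_2\big(F(\Pi(\mathbf y))-c\big)\le\mathbf y^T\mathbf K\mathbf y+n_1n_2(q_1+q_2)-n_1^2q_1-n_2^2q_2,\tag{2.6}$$

which is (2.4).

For (c), let $\gamma=\theta-c>0$. Both diagonal blocks of $\mathbf K$ are at least $\frac\gamma2\mathbf I$, so neither block of $\mathbf y$ can vanish. We have $q_j\in[\gamma/2,\gamma/2+\omega]$ and $n_1^2q_1+n_2^2q_2\ge2n_1n_2\sqrt{q_1q_2}$. Hence (2.6) gives

$$F(\Pi(\mathbf y))-c\le\frac{\mathbf y^T\mathbf K\mathbf y}{n_1n_2}+(\sqrt{q_1}-\sqrt{q_2})^2.$$

The last term is at most $(\sqrt{\gamma/2+\omega}-\sqrt{\gamma/2})^2=\Delta(c)$. Since $\mathbf y^T\mathbf K\mathbf y\le0$ and $n_1n_2\le\|\mathbf y\|^2/2$, inequality (2.5) follows. □

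## 3. The reach of an AMQ step

We first record the size of the quantities in (1.4). The identity $\Delta(c)=\omega^2/(\omega+\gamma+\sqrt{\gamma^2+2\gamma\omega})$ shows that $\Delta$ is continuous and nondecreasing on $(-\infty,\theta)$. With $p=\gamma+s$, the expression maximized in $\Gamma(c)$ is at most

$$\frac{2s(2\omega-s)}p=2\Big(2\gamma+2\omega-p-\frac{\gamma^2+2\gamma\omega}p\Big)\le4\Delta(c).$$

Therefore,

$$0\le\Gamma(c)\le4\Delta(c)\le\frac{4\omega^2}{\omega+2\gamma}.\tag{3.1}$$

### 3.1. Barriers

A point is joined to its successor by a normalized segment on which $F$ rises by at most $\Delta$.

**Theorem 3.1.** *Let $\mathbf x\in\mathcal M$ satisfy $c\equiv F(\mathbf x)<\theta$, and let $\mathbf x^+$ be a successor of $\mathbf x$. After replacing $\mathbf x^+$ by $-\mathbf x^+$ if necessary, the path $\mathbf x(t)=\Pi((1-t)\mathbf x+t\mathbf x^+)$ is defined on $[0,1]$ and satisfies*

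$$F(\mathbf x(t))\le c+\Delta(c)-t^2G(\mathbf x).$$

*In particular, $B(\mathbf x,\mathbf x^+)\le c+\Delta(c)$.*

*Proof.* If $\mathbf x^+=\pm\mathbf x$, then $G(\mathbf x)=0$ and we take the constant path. Otherwise, let $\mathbf K=\mathbf K(\mathbf x\mathbf x^T,c)$ and choose the sign so that $\mathbf x^T\mathbf K\mathbf x^+\le0$. By Lemma 2.2(a), $\mathbf x^T\mathbf K\mathbf x=0$ and $(\mathbf x^+)^T\mathbf K\mathbf x^+=-G(\mathbf x)$. Thus $\mathbf y=(1-t)\mathbf x+t\mathbf x^+$ satisfies

$$\mathbf y^T\mathbf K\mathbf y\le-t^2G(\mathbf x),\qquad 0<\|\mathbf y\|^2\le2.$$

The claim follows from Lemma 2.2(c). □

This limitation belongs to the semidefinite lift itself. Let $B_{\mathcal D}(\mathbf x,\mathbf y)$ be the infimum, over continuous paths in $\mathcal D$ from $\mathbf x\mathbf x^T$ to $\mathbf y\mathbf y^T$, of the maximum of $\Phi$ along the path. An AMQ step crosses no barrier in $\mathcal D$, because the inequality $\sqrt p\le(p/z+z)/2$ gives

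$$\Phi\big((1-t)\mathbf x\mathbf x^T+t\mathbf x^+(\mathbf x^+)^T\big)\le(1-t)u_{\mathbf x}(\mathbf x)+t\,u_{\mathbf x}(\mathbf x^+)\le F(\mathbf x).\tag{3.2}$$

The next theorem covers arbitrary paths through matrices of any rank.

**Theorem 3.2.** *Let $\mathbf x,\mathbf y\in\mathcal M$, and suppose that $b\equiv B_{\mathcal D}(\mathbf x,\mathbf y)<\theta$. Then*

$$b\le B(\mathbf x,\mathbf y)\le b+\Delta(b).$$

*Proof.* A path $\mathbf x(t)$ in $\mathcal M$ gives the path $\mathbf x(t)\mathbf x(t)^T$ in $\mathcal D$, which proves the first inequality.

For the second, fix $c\in(b,\theta)$ and a path $\mathbf Y_t$, $t\in[0,1]$, from $\mathbf x\mathbf x^T$ to $\mathbf y\mathbf y^T$ with $\Phi(\mathbf Y_t)<c$. Call two points of

$$\mathcal L=\{\mathbf v\in\mathcal M:F(\mathbf v)\le c+\Delta(c)\}$$

equivalent if a path in $\mathcal L$ joins the first to the second or to its negative. This is an equivalence relation because $F$ is even.

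Let $\mathbf K_t=\mathbf K(\mathbf Y_t,c)$ and $\mathcal C_t=\{\mathbf v\in\mathbb R^{d_1+d_2}:\mathbf v^T\mathbf K_t\mathbf v<0\}$. By Lemma 2.2(a), $\langle\mathbf K_t,\mathbf Y_t\rangle<0$, so $\mathcal C_t$ is nonempty. By Lemma 2.2(c), $\Pi$ maps $\mathcal C_t$ continuously into $\mathcal L$.

Given $\mathbf v,\mathbf w\in\mathcal C_t$, choose the sign of $\mathbf w$ so that $\mathbf v^T\mathbf K_t\mathbf w\le0$. The segment from $\mathbf v$ to $\mathbf w$ then lies in $\mathcal C_t$. Hence $\Pi(\mathcal C_t)$ is contained in a single equivalence class $E_t$.

Since $\mathbf K_t$ is continuous in $t$, a vector of $\mathcal C_t$ belongs to $\mathcal C_{t'}$ for all $t'$ near $t$. Thus $E_t$ is locally constant, and so $E_0=E_1$. As $\mathbf x\in\mathcal C_0$ and $\mathbf y\in\mathcal C_1$, we obtain $B(\mathbf x,\mathbf y)\le c+\Delta(c)$. Letting $c\downarrow b$ finishes the proof. □

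Theorem 3.2 also holds for the nonsmooth problem, in which $\eta=0$. Indeed, as $\eta\downarrow0$, the functions $F$ and $\Phi$ converge uniformly and $\theta$ converges to its value at $\eta=0$.

### 3.2. The gain

The gain is defined by a global minimization, yet it can be bounded using two derivatives of $F$ at the current point. Let $\nu(\mathbf x)=\max\{0,-\lambda_{\min}(\nabla^2_{\mathcal M}F(\mathbf x))\}$.

**Theorem 3.3.** *If $\mathbf x\in\mathcal M$ and $c\equiv F(\mathbf x)<\theta$, then*

$$G(\mathbf x)\le\|\nabla_{\mathcal M}F(\mathbf x)\|+\nu(\mathbf x)+\Gamma(c).\tag{3.3}$$

*Proof.* Set

$$\gamma=\theta-c,\qquad \alpha_j=\mathbf x_j^T\hat{\mathbf A}_j\mathbf x_j,\qquad s=\alpha_1+\alpha_2\in[0,2\omega],\qquad p=\gamma+s.$$

Form the matrix (2.3) with $\mathbf Y=\mathbf x\mathbf x^T$ and $\gamma_j=p/2-\alpha_j$. This choice is allowed, since $\gamma_1+\gamma_2=\gamma$.

Let $\mathbf x^+$ be a successor, and write $\mathbf x_j^+=t_j\mathbf x_j+\mathbf v_j$ with $\mathbf v_j\perp\mathbf x_j$. Then $t_j^2+\|\mathbf v_j\|^2=1$, and $\mathbf v=(\mathbf v_1,\mathbf v_2)$ is tangent to $\mathcal M$ at $\mathbf x$. Put

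$$\mathbf g=\nabla_{\mathcal M}F(\mathbf x),\qquad h=\langle\mathbf v,\nabla^2_{\mathcal M}F(\mathbf x)\mathbf v\rangle,\qquad \beta_j=\mathbf v_j^T\hat{\mathbf A}_j\mathbf x_j.$$

We expand (2.4) at $\mathbf y=\mathbf x+\varepsilon\mathbf x^+$ for small $|\varepsilon|$. First,

$$n_j=1+\varepsilon t_j+O(\varepsilon^2),\qquad q_j=\frac p2+2\varepsilon\beta_j+O(\varepsilon^2).$$

Next, $\Pi(\mathbf y)=\Pi(\mathbf x+\mathbf w)$, where $\mathbf w_j=\varepsilon\mathbf v_j/(1+\varepsilon t_j)$. On the tangent space, the map $\mathbf w\mapsto\Pi(\mathbf x+\mathbf w)$ agrees with the exponential map up to $O(\|\mathbf w\|^3)$. Therefore,

$$F(\Pi(\mathbf y))-c=\sum_{j=1}^2(\varepsilon-\varepsilon^2t_j)\mathbf g_j^T\mathbf v_j+\frac{\varepsilon^2}2h+O(|\varepsilon|^3).$$

The left side of (2.4) is thus

$$\varepsilon\,\mathbf g^T\mathbf v+\varepsilon^2\Big(t_2\mathbf g_1^T\mathbf v_1+t_1\mathbf g_2^T\mathbf v_2+\frac h2\Big)+O(|\varepsilon|^3).$$

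By Lemma 2.2(a), its right side is

$$2\varepsilon\,\mathbf x^T\mathbf K\mathbf x^+-\varepsilon^2\Big(G(\mathbf x)+\frac p2(t_1-t_2)^2+2(t_1-t_2)(\beta_1-\beta_2)\Big)+O(|\varepsilon|^3).$$

Add the inequalities for $\varepsilon$ and $-\varepsilon$, divide by $2\varepsilon^2$, and let $\varepsilon\to0$. We obtain

$$G(\mathbf x)\le-\big(t_2\mathbf g_1^T\mathbf v_1+t_1\mathbf g_2^T\mathbf v_2\big)-\frac h2+\Big[-\frac p2(t_1-t_2)^2-2(t_1-t_2)(\beta_1-\beta_2)\Big].\tag{3.4}$$

The first term is at most $\|\mathbf g\|\sqrt{t_2^2(1-t_1^2)+t_1^2(1-t_2^2)}\le\|\mathbf g\|$. The second is at most $\nu(\mathbf x)$, because $\|\mathbf v\|^2\le2$.

To bound the bracket, note that $\hat{\mathbf A}_j^2\preceq\omega\hat{\mathbf A}_j$, so

$$|\beta_j|\le\|\mathbf v_j\|\,\|\hat{\mathbf A}_j\mathbf x_j-\alpha_j\mathbf x_j\|\le\|\mathbf v_j\|\sqrt{\omega\alpha_j-\alpha_j^2}.$$

Let $W=\sqrt{s(2\omega-s)}$, $\xi_1=|t_1-t_2|/2$ and $\xi_2=\|\mathbf v\|/\sqrt2$. The Cauchy–Schwarz inequality and $\alpha_1^2+\alpha_2^2\ge s^2/2$ give $|\beta_1-\beta_2|\le W\xi_2$. Also, $\xi_1^2+\xi_2^2\le(t_1^2+t_2^2+\|\mathbf v\|^2)/2=1$. Hence the bracket in (3.4) is at most

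$$-2p\xi_1^2+4W\xi_1\xi_2\le\lambda_{\max}\begin{pmatrix}-2p&2W\\2W&0\end{pmatrix}=\sqrt{p^2+4W^2}-p\le\Gamma(c).$$

Summing the three bounds proves (3.3). □

When $\tau_1=\tau_2=0$, we have $u_{\mathbf x}=F$. The theorem then says that a local minimizer of a quadratic form over two spheres, with value $c<\theta$, is within $\Gamma(c)$ of the global minimum.

### 3.3. Sparse CCA and sparse SVD

For these two models the global solve has no escaping power below the threshold.

**Corollary 3.1.** *Suppose that $\omega=0$, and let $\mathbf x\in\mathcal M$ satisfy $F(\mathbf x)<\theta$.*

*(a) Up to sign, all AMQ iterates started at $\mathbf x$ lie in the path component of $\{\mathbf y\in\mathcal M:F(\mathbf y)\le F(\mathbf x)\}$ that contains $\mathbf x$.*

*(b) If $\nabla_{\mathcal M}F(\mathbf x)=\mathbf 0$ and $\nabla^2_{\mathcal M}F(\mathbf x)\succeq0$, then $\mathbf x$ is a global minimizer of $u_{\mathbf x}$ over $\mathcal M$.*

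*(c) If $\mathbf x$ is a strict local minimizer, then its only successors are $\pm\mathbf x$.*

*Proof.* By (3.1), $\Delta=\Gamma=0$. The objective does not increase along the iterates, so concatenating the paths of Theorem 3.1 proves (a). Part (b) follows from Theorem 3.3. For (c), the path component in (a) is $\{\mathbf x\}$. □

## 4. The eigenvector scheme

The AMQ subproblem can also be solved by optimizing an eigenvalue over a scalar multiplier; see [16] for problems of this type. The next lemma shows that when $\omega=0$, no such search is needed to match its optimal value.

**Lemma 4.1.** *Let $\mathbf x\in\mathcal M$ satisfy $c\equiv F(\mathbf x)<\theta$, and let $\mathbf y$ be an eigenvector of $\mathbf K(\mathbf x\mathbf x^T,c)$ for its smallest eigenvalue. Then both blocks of $\mathbf y$ are nonzero, and*

$$F(\Pi(\mathbf y))\le\min_{\mathbf v\in\mathcal M}u_{\mathbf x}(\mathbf v)+\Delta(c).$$

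*Proof.* Let $\lambda$ be that eigenvalue. Since $\|\mathbf x^+\|^2=2$, Lemma 2.2(a) gives $2\lambda\le-G(\mathbf x)\le0$. By Lemma 2.2(c), the blocks of $\mathbf y$ are nonzero and

$$F(\Pi(\mathbf y))\le c+\Delta(c)+2\lambda\le c-G(\mathbf x)+\Delta(c).\qquad\square$$

**Algorithm 4.1. *Balanced eigenvector method for (1.1) with $\omega=0$***

> **Initialize:** $\mathbf x^{(0)}\in\mathcal M$ with $F(\mathbf x^{(0)})<\theta$.
>
> **For** $k=0,1,2,\ldots$:
>
> 1. Compute $\mathbf P_j$ and $\kappa_j$ from (2.1) at $\mathbf Y=\mathbf x^{(k)}(\mathbf x^{(k)})^T$, and set $\gamma=\theta-F(\mathbf x^{(k)})$.
> 2. Compute an eigenvector $\mathbf y$ for the smallest eigenvalue of
> $$\begin{pmatrix}\mathbf P_1+(\kappa_2+\frac\gamma2)\mathbf I&-\frac12\mathbf X\\-\frac12\mathbf X^T&\mathbf P_2+(\kappa_1+\frac\gamma2)\mathbf I\end{pmatrix}.$$
> 3. Set $\mathbf x^{(k+1)}=(\mathbf y_1/\|\mathbf y_1\|,\ \mathbf y_2/\|\mathbf y_2\|)$.

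For sparse SVD the matrices $\mathbf P_j$ are diagonal. A product with the matrix in step 2 then costs one product with $\mathbf X$, one with $\mathbf X^T$, and $O(d_1+d_2)$ further operations.

To compare guarantees, we use the sufficient decrease inequality of [1, (3.20) and (3.26)]. It states that for every $\mathbf x\in\mathcal M$,

$$\|\nabla_{\mathcal M}F(\mathbf x)\|^2\le4\tilde L\,G(\mathbf x),\tag{4.1}$$

where

$$\tilde L=2\lambda_{\max}(\mathbf S)-2\min\{\lambda_{\min}(\mathbf S),0\}+\frac1\eta\max_{j=1,2}\tau_j\lambda_{\max}(\mathbf H_j^T\mathbf H_j).$$

**Theorem 4.1.** *Suppose that $\omega=0$, and let $F_{\rm opt}$ be the optimal value of (1.1). Algorithm 4.1 is well defined, and its iterates satisfy*

$$F(\mathbf x^{(k+1)})\le\min_{\mathbf v\in\mathcal M}u_{\mathbf x^{(k)}}(\mathbf v).\tag{4.2}$$

*Every limit point is a fixed point of AMQ. Moreover, the rate of [1, Theorem 3.1] holds with the same constant:*

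$$\min_{k=0,\ldots,N}\|\nabla_{\mathcal M}F(\mathbf x^{(k)})\|\le\sqrt{\frac{4\tilde L\,(F(\mathbf x^{(0)})-F_{\rm opt})}{N+1}}.$$

*Proof.* If $F(\mathbf x^{(k)})<\theta$, then Lemma 4.1 shows that step 3 is defined and that (4.2) holds. In particular, $F(\mathbf x^{(k+1)})\le F(\mathbf x^{(k)})-G(\mathbf x^{(k)})<\theta$. By induction and summation,

$$\sum_{k=0}^\infty G(\mathbf x^{(k)})\le F(\mathbf x^{(0)})-F_{\rm opt}.$$

Together with (4.1), this gives the rate. The function $G$ is continuous, because $u_{\mathbf x}(\mathbf v)$ is jointly continuous and $\mathcal M$ is compact. Hence $G$ vanishes at every limit point. □

## 5. Tightness

Throughout this section $d_1=d_2=2$, and a point of $\mathcal M$ is written as $(\mathbf a,\mathbf b)$ with $\mathbf a=(a_1,a_2)$ and $\mathbf b=(b_1,b_2)$.

### 5.1. Below the threshold

**Theorem 5.1.** *Fix $\omega,\gamma>0$. Consider the instances of (1.1) with $\mathbf A_1=\mathbf A_2=\operatorname{diag}(0,\omega)$ and $\tau_1=\tau_2=0$, for which $\theta=0$. Over all $\mathbf X$ and all strict local minimizers $\mathbf x$ with $F(\mathbf x)=-\gamma$,*

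$$\sup G(\mathbf x)=\Gamma(-\gamma),\qquad \sup\ \inf_{\mathbf x^+}\big(B(\mathbf x,\mathbf x^+)-F(\mathbf x)\big)=\Delta(-\gamma),$$

*where $\mathbf x^+$ ranges over the successors of $\mathbf x$.*

*Proof.* Theorems 3.1 and 3.3 give the upper bounds.

Write $\mathbf a=(\cos\varphi,\sin\varphi)$ and $\mathbf b=(\cos\psi,\sin\psi)$, and use the local coordinates $\mu=\varphi+\psi$ and $\chi=\varphi-\psi$. The diagonal blocks contribute $\omega-\omega\cos\mu\cos\chi$ to $F$. The functions $\cos\chi=\mathbf a^T\mathbf b$, $\cos\mu$ and $\sin\mu$ are bilinear in $(\mathbf a,\mathbf b)$.

Let $s\in[0,2\omega]$ and $0<k<\gamma+2\omega-s$. Define $\mu_0\in[0,\pi]$ by $\omega\cos\mu_0=\omega-s$, and put $W=\omega\sin\mu_0=\sqrt{s(2\omega-s)}$. We can choose $\mathbf X$ so that

$$F(\mu,\chi)=\omega+(\omega-s-k-\omega\cos\mu)\cos\chi-(\gamma+\omega-k)\cos(\mu-\mu_0)-W\sin(\mu-\mu_0).$$

Since $\omega\cos\mu=(\omega-s)\cos(\mu-\mu_0)-W\sin(\mu-\mu_0)$, we have

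$$\begin{aligned}F(\mu,0)&=2\omega-s-k-(\gamma+2\omega-s-k)\cos(\mu-\mu_0),\\F(\mu,\pi)&=s+k-(\gamma+s-k)\cos(\mu-\mu_0)-2W\sin(\mu-\mu_0).\end{aligned}$$

Let $\mathbf x$ be a point with coordinates $(\mu_0,0)$. It is stationary, with value $-\gamma$ and Hessian $\operatorname{diag}(\gamma+2\omega-s-k,\,k)\succ\mathbf 0$. It is therefore a strict local minimizer. As $u_{\mathbf x}=F$,

$$G(\mathbf x)\ge-\gamma-\min_\mu F(\mu,\pi)=\sqrt{(\gamma+s-k)^2+4W^2}-(\gamma+s+k).\tag{5.1}$$

Taking $s$ to be a maximizer in (1.4) and letting $k\downarrow0$ proves the first equality.

For the second, take $s=\omega\gamma/(\omega+\gamma)$ and $0<k<k_0\equiv\omega-s$. Then

$$W^2=k_0(\gamma+s),\qquad (\gamma+\omega-k_0)^2+W^2=\gamma^2+2\gamma\omega.\tag{5.2}$$

By the first identity, the right side of (5.1) is positive. Thus $\min_\mu F(\mu,\pi)<-\gamma=\min_\mu F(\mu,0)$. Since $F$ is affine in $\cos\chi$, every global minimizer has $\cos\chi=-1$.

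A path from $\mathbf x$ to a successor or its negative must therefore contain a point with $\cos\chi=0$. At that point,

$$F\ge\omega-\sqrt{(\gamma+\omega-k)^2+W^2}.$$

By (5.2), the right side tends to $-\gamma+\Delta(-\gamma)$ as $k\uparrow k_0$. □

By (3.2), these examples have $B_{\mathcal D}(\mathbf x,\mathbf x^+)=-\gamma$. The upper bound of Theorem 3.2 is therefore tight as well.

### 5.2. Above the threshold

Immediately above $\theta$, the worst-case barrier height becomes infinite. Part (b) below shows that this is not caused only by changes of sign in one block.

**Proposition 5.1.** *Let $\delta,R>0$.*

*(a) There are a sparse CCA instance and a sparse SVD instance, each with a strict local minimizer $\mathbf x$, such that $F(\mathbf x)<\theta+\delta$ and $B(\mathbf x,\mathbf x^+)>F(\mathbf x)+R$ for every successor $\mathbf x^+$.*

*(b) There is an instance with $\omega=\theta=0$ and a local minimizer $\mathbf x$ with $F(\mathbf x)<\delta$ that has the following property. For every successor $\mathbf x^+$, each path from $\mathbf x$ to any of the four points $(\pm\mathbf x_1^+,\pm\mathbf x_2^+)$ rises above level $R$.*

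*Proof.* (a) Take $\mathbf A_j=\mathbf 0$, $\tau_j=\tau>0$, $\mathbf H_j=\operatorname{diag}(1,L)$ with $L\ge1$, and $\mathbf X=-\varepsilon\mathbf e_1\mathbf e_1^T$ with $0<\varepsilon<1$. At $\mathbf x=(\mathbf e_1,\mathbf e_1)$ we have $F(\mathbf x)\le\varepsilon+2\tau(1+2\eta)$, and on $\mathcal M$,

$$u_{\mathbf x}(\mathbf a,\mathbf b)=F(\mathbf x)+\varepsilon(a_1b_1-1)+w(a_2^2+b_2^2),\qquad w=\frac\tau2\Big(\frac{L^2}\eta-\frac1{\sqrt{1+\eta^2}}\Big)>0.$$

The successors are $\pm(\mathbf e_1,-\mathbf e_1)$. Near $\mathbf x$, the functions $F$ and $u_{\mathbf x}$ differ by $O(a_2^4+b_2^4)$. Hence $\mathbf x$ is a strict local minimizer when $w>\varepsilon/2$.

On any path to a successor, one block passes through a vector whose two entries have modulus $1/\sqrt2$. There $F\ge\tau(1+(1+L)/\sqrt2)-\varepsilon$, so

$$B(\mathbf x,\mathbf x^+)-F(\mathbf x)\ge\tau\Big(\frac{1+L}{\sqrt2}-1-4\eta\Big)-2\varepsilon.$$

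For CCA, choose $\varepsilon$ and $\tau$ small and then $L$ large; here $\theta=0$. For SVD, take $L=1$, so that $F(\mathbf x)-\theta\le\varepsilon+4\tau\eta$. Then choose $\varepsilon$ small, $\tau$ large, and finally $\eta$ small. In both cases the last choice also ensures $w>\varepsilon/2$.

(b) Let $0<\eta<1/36$, $\mathbf A_j=\mathbf 0$, $\mathbf H_j=(0\ \ 1)$ and $\tau_j=\eta^{-5/4}$. Choose $\mathbf X$ so that

$$F=\eta^{1/4}a_1b_1+\eta^{-5/4}F_0,\qquad F_0=\Big(\sqrt{a_2^2+\eta^2}-a_2b_1\Big)+\Big(\sqrt{b_2^2+\eta^2}-a_1b_2\Big).$$

Both terms of $F_0$ are positive. Outside the open set $U=\{a_2b_1>0,\ a_1b_2>0\}$, one of them is at least $\eta$. Hence

$$F\ge\eta^{-1/4}-\eta^{1/4}>5\eta^{1/4}\quad\text{on }\mathcal M\setminus U.\tag{5.3}$$

On $U$, the products $a_1b_1$ and $a_1a_2$ are nonzero and have the same sign. Let $U_+$ be the part of $U$ where they are positive. At $\mathbf a=\mathbf b=(\sqrt{1-\eta},\sqrt\eta)$ we have $F_0\le4\eta^{3/2}$, and so $F\le5\eta^{1/4}$. By (5.3), a minimizer $\mathbf x$ of $F$ over the closure of $U_+$ lies in $U_+$. It is thus a local minimizer with $F(\mathbf x)\le5\eta^{1/4}$.

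Every successor lies in $U$, again by (5.3). The map $(a_1,a_2,b_1,b_2)\mapsto(a_1,-a_2,-b_1,b_2)$ changes $u_{\mathbf x}$ by $-2\eta^{1/4}a_1b_1$. A successor therefore has $a_1b_1<0$, and hence $a_1a_2<0$. The latter condition is unaffected by changing the sign of either block. Each path in question must then meet $\{a_1a_2=0\}$, where (5.3) applies. Taking $\eta$ small completes the proof. □

### 5.3. A disconnected majorant

The last example shows that the capture theorem for connected majorants [11] does not imply Corollary 3.1.

**Example 5.1.** Consider sparse SVD with $\tau_1=\tau_2=1$ and $\mathbf X=\mathbf e_2\mathbf e_1^T$, and let $\mathbf x=((12/13,5/13),\mathbf e_1)$. As $\eta\downarrow0$, we have $F(\mathbf x)\to125/65<2$, while $\theta\ge2$.

If $a_2=0$, then $u_{\mathbf x}\ge F\ge2$. If $a_1=0$, then

$$u_{\mathbf x}\ge\tfrac12\big(z_{1,2}^{-1}+z_{1,1}+z_{1,2}\big)\longrightarrow\frac{127}{65}.$$

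For small $\eta$, the product $a_1a_2$ therefore does not vanish on $\{\mathbf y\in\mathcal M:u_{\mathbf x}(\mathbf y)\le F(\mathbf x)\}$. This set contains both $\mathbf x$ and $((-12/13,5/13),\mathbf e_1)$, where the product has opposite signs. It is thus disconnected, even after $\mathbf y$ is identified with $-\mathbf y$.

## 6. Discussion

Below the threshold, the ability of AMQ to cross barriers comes entirely from the diagonal blocks of $\mathbf S$, and (1.4) measures it exactly. Sparse CCA and sparse SVD have no such blocks. For them, every local minimizer below the threshold is a fixed point, and one eigenvector per iteration delivers the guarantee for which AMQ solves a semidefinite program.

The random matrices tested in [1] have $\omega>0$, so any benefit they derive from crossing barriers does not transfer to these two models below the threshold. Our results do not say that different methods select the same local minimizer within one component of a sublevel set, and we have not compared running times experimentally. When $\omega>0$, Lemma 4.1 loses $\Delta(c)$, and we do not know whether another explicit matrix avoids this loss.
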